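\documentclass[10pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Sharp Worst-Case Convergence Orders for the CPA Certification of Bounded Basins of Attraction in Structurally Stable Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast the sets certified by continuous piecewise affine (CPA) Lyapunov functions can approach a basin of attraction as the mesh size $h$ tends to zero. For a smooth structurally stable system with a bounded basin, every fine shape-regular triangulation carries a certificate for the whole basin except a boundary layer. The layer has width $O(h^{2/3})$ in the plane and $O(h^{1/2})$ in dimension $d\ge3$. On the standard triangulation neither exponent can be improved, whichever CPA function is used. The first is attained by a system whose limit cycle has a straight piece, and the second by an open set of systems that contains cubic ones. We also show that interpolating a quadratic form in the exact principal Koopman eigenfunctions can give an arbitrarily small order, already for planar polynomial systems of the same class.
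\end{abstract}

\section{Introduction}

A sublevel set of a Lyapunov function is the usual way to prove that a region lies in the basin of attraction of an equilibrium. When the function is computed numerically, its decrease along orbits still has to be verified. The CPA method \cite{JGD,Mar} reduces this task to finitely many inequalities at the vertices of a triangulation. The vertex values may come from a linear program \cite{GH14}, or from a smooth candidate such as a kernel collocation approximant \cite{Giesl,GH15}.

Koopman operator theory supplies further candidates \cite{BM,Tang,Vaidya}. In particular, Giesl, Hafstein, Hamzi, Lee, Owhadi, Santin and Vaidya \cite{source} compute principal eigenfunctions by kernel collocation, combine them in a quadratic form, and submit its interpolant to the CPA test. They propose choosing the kernel so as to make the certified domain as large as possible. This leads to a question that comes before any choice of kernel: how much of the basin can be certified on a given mesh, and do eigenfunctions reach that limit?

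The converse theorems for the CPA method \cite{GH14,GH15} guarantee success on a fixed compact set once the mesh is fine enough, and adaptive meshes have been studied experimentally \cite{SAB}. Inner approximations by polynomial Lyapunov functions are known to converge \cite{JP}. Convergence rates are available for discretizations of the flow itself, under robustness or shadowing assumptions \cite{Gruene,Rieger}. To our knowledge, no convergence order was known for CPA-certified sets.

This paper finds the worst-case order in every dimension $d\ge2$, for smooth structurally stable systems with bounded basins (Theorem~\ref{th:main}). It is $2/3$ in the plane and $1/2$ for $d\ge3$. The upper bounds hold on all shape-regular triangulations. The lower bounds hold on the standard triangulation for every CPA function, so a better kernel, solver or vertex test cannot remove them. Interpolated eigenfunctions can fall far short of these orders (Theorem~\ref{th:koopman}).

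The exponents have a simple origin. At distance $\eps$ from the boundary, the flow moves away from it at a speed of order $\eps$, while interpolation acts like a viscosity of size $h$. Rounding a corner of a cross-section at radius $\eps$ costs $h/\eps$, which gives $\eps\approx h^{1/2}$. In the plane, cross-sections are intervals and have no corners. There the obstacle is a channel of width $\eps$, along which the certificate must steepen at the rate $h/\eps^2$. This costs $h^2/\eps^2$ at the walls and gives $\eps\approx h^{2/3}$.

Several tools are borrowed. Smoothing at scale $\sqrt h$ goes back to Kuznetsov \cite{Kuz}, and the link between robustness and attraction rates is developed in \cite{Gruene}. Replacing the eigenfunction equation by an inequality is the point of view of \cite{Vaidya}. The lower bounds adapt the balancing game of Spencer \cite{Spencer} and Kohn and Serfaty \cite{KS}, and the random walk interpretation of upwind schemes \cite{DL}.

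Section~\ref{sec:background} recalls the CPA test and states the main theorem. Section~\ref{sec:half} constructs certificates in any dimension, and Section~\ref{sec:plane} improves them in the plane. Section~\ref{sec:lower} proves the lower bounds, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} discusses limitations.

\section{Background on CPA certification}\label{sec:background}

Let $\dot x=f(x)$ with $f\in C^\infty(\R^d,\R^d)$ and $d\ge2$. We write $s_t$ for the flow and $\dot U=\nabla U\cdot f$ for the orbital derivative. The origin is an equilibrium whose eigenvalues have negative real parts, $\cA$ is its basin of attraction, and
\[
\delta(x)=\dist(x,\R^d\setminus\cA).
\]
We fix a ball $B=\{|x|\le r\}\subset\cA$, which in practice comes from the linearization. Positive constants $c,C$ may change from line to line and never depend on $h$. We write $u\asymp v$ for $cv\le u\le Cv$.

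\medskip\noindent\textbf{Assumption (S).} The basin $\cA$ is bounded, and near $\overline\cA$ the field $f$ agrees with a smooth structurally stable vector field on the sphere $\R^d\cup\{\infty\}$.
\medskip

Morse--Smale fields are structurally stable, and on the two-sphere the converse holds \cite{PS,PdM}. Under (S), the sets $\overline\cA$ and $\partial\cA$ are compact and invariant.

A locally finite triangulation $\cT=(\fS_\nu)$ of $\R^d$ has \emph{mesh size} $h$ if all its simplices have diameter at most $h$. It is \emph{$\gamma$-regular} if each simplex contains a ball of radius $\gamma$ times its diameter. The \emph{standard triangulation} $\cT_h$ is cut out by the hyperplanes
\begin{equation}\label{eq:planes}
x_i\in h\mathbb Z,\qquad x_i-x_j\in h\mathbb Z\quad(i\ne j),
\end{equation}
and has mesh size $\sqrt d\,h$. A CPA function $V$ is continuous and is affine on each $\fS_\nu$, with gradient $\nabla V_\nu$. The CPA test on $\fS_\nu$ is
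\begin{equation}\label{eq:test}
\nabla V_\nu\cdot f(x_i^\nu)+E_{\nu,i}\|\nabla V_\nu\|_1<0\quad\text{at each vertex }x_i^\nu .
\end{equation}
The constants $E_{\nu,i}$ bound the interpolation error of $f$; see \cite{Mar,GH14}. We use two facts only: \eqref{eq:test} implies $\nabla V_\nu\cdot f<0$ on $\fS_\nu$, and $0\le E_{\nu,i}\le Ch^2$ for simplices in $\cA$.

\begin{definition}[Certified and admissible sets]
Let $V$ be a CPA function, and let $S$ be a bounded union of connected components of $\{V<0\}$.
\begin{itemize}
\item $S$ is \emph{certified} if \eqref{eq:test} holds on every simplex that meets $S$ and is not contained in $B$.
\item $S$ is \emph{admissible} if $S\subset\cA$ and $\nabla V_\nu\cdot f\le0$ on $(S\setminus B)\cap\fS_\nu$ for every $\nu$.
\end{itemize}
The \emph{error} of $S$ is $e(S)=\sup\{\delta(x):x\in\cA\setminus S\}$.
\end{definition}

In both cases $V$ does not increase along orbits in $S\setminus B$, so an orbit cannot leave $S$ before it reaches $B$. If $S$ is certified, $V$ decreases at a uniform rate and every orbit in $S$ does reach $B$. Thus certified sets lie in $\cA$ and are admissible.

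\begin{theorem}[Convergence order]\label{th:main}
Let $p_2=2/3$, and let $p_d=1/2$ for $d\ge3$.
\begin{enumerate}
\item Assume (S) and fix $\gamma>0$. There are $C,h_0>0$ such that every $\gamma$-regular triangulation of mesh size $h\le h_0$ has a certified set with $e(S)\le Ch^{p_d}$.
\item For every $d\ge2$ there are a field satisfying (S) and $c,h_0>0$ such that, for all $h\le h_0$, every admissible set on $\cT_h$ has $e(S)\ge ch^{p_d}$. For $d\ge3$ this holds for each field in a $C^1$-open set that contains cubic polynomial fields.
\end{enumerate}
\end{theorem}

Part 1 consists of Theorems~\ref{th:half} and~\ref{th:plane}. Part 2 follows from Theorems~\ref{th:focus} and~\ref{th:channel} and Examples 1 and 2.

\begin{remark}
On the standard triangulation, the number of simplices needed for error $\eps$ is therefore of order $\eps^{-3}$ for the worst planar systems satisfying (S), and of order $\eps^{-2d}$ for the worst systems with $d\ge3$.
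\end{remark}

If $U$ is $C^2$ on a $\gamma$-regular simplex, its affine interpolant $U_\nu$ obeys the standard estimates $|\nabla U_\nu-\nabla U|\le Ch\max|\nabla^2U|$ and $|\nabla U_\nu|\le C\max|\nabla U|$. Hence the interpolant of $\mathrm{const}-U$ passes \eqref{eq:test} at a vertex $x$ of $\fS_\nu\subset\cA$ whenever
\begin{equation}\label{eq:criterion}
\dot U(x)>Ch|f(x)|\max_{\fS_\nu}|\nabla^2U|+Ch^2\max_{\fS_\nu}|\nabla U| .
\end{equation}

\section{Constructing certificates by Koopman averages and kernel smoothing}\label{sec:half}

We use the Lipschitz shadowing theorem of Pilyugin \cite{Pil}; see also \cite{PPT}. An \emph{$\eta$-pseudo-orbit} is a possibly discontinuous curve $g$ with $\dist(g(\tau+t),s_tg(\tau))\le\eta$ for all $\tau\in\R$ and $t\in[0,1]$. For a structurally stable field on a closed manifold there is $L$ with the following property. If $\eta$ is small, each $\eta$-pseudo-orbit admits a point $y$ and an increasing homeomorphism $\alpha$ of $\R$ such that $\alpha(0)=0$ and
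\[
\dist(g(t),s_{\alpha(t)}y)\le L\eta,\qquad \Bigl|\frac{\alpha(t)-\alpha(t')}{t-t'}-1\Bigr|\le L\eta\qquad(t\ne t').
\]
All curves below stay near $\overline\cA$, so we may use Euclidean distances.

\begin{lemma}[Repulsion from the boundary]\label{lem:repel}
Assume (S), and let $\rho=\delta/(\delta+\dist(\cdot,\frac12B))$. There is $T>0$ such that $\rho\circ s_T\ge\min(2\rho,1)$ on $\cA$.
\end{lemma}

\begin{proof}
Let $x\in\cA$ and $T_0\ge1$, and suppose that $\eta=\delta(s_{T_0}x)$ is small. Constants in this argument do not depend on $T_0$. Follow $x(t)=s_tx$ up to time $T_0$, jump to a nearest point of $\partial\cA$, and follow its orbit. This is a $C\eta$-pseudo-orbit. Let $\tilde x(t)=s_{\alpha(t)}y$ shadow it. Then $|\tilde x-x|\le C\eta$ on $[0,T_0]$, and $\tilde x$ stays within $C\eta$ of $\partial\cA$ afterwards.

Put $\chi(t)=\min(1,\max(0,t/T_0))$ and $\xi=(1-\chi)x+\chi\tilde x$. Since $|\alpha'-1|\le C\eta$ almost everywhere, Taylor's formula gives
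\[
\xi'=\bigl(1+\chi(\alpha'-1)\bigr)f(\xi)+O(\eta/T_0+\eta^2).
\]
A time change fixing $t=0$ removes the factor in front of $f$. By Gronwall's inequality, the resulting curve is a $C(\eta/T_0+\eta^2)$-pseudo-orbit. It passes through $x$ and eventually stays near $\partial\cA$, so an orbit that shadows it is not in $\cA$. Hence $\delta(x)\le C(\eta/T_0+\eta^2)$. Fixing $T_0$ large and $\eta_0$ small, we obtain
\[
\delta\circ s_{T_0}\ge\min(2\delta,\eta_0)\quad\text{on }\cA .
\]

Choose $m$ so that $s_{mT_0}$ maps the compact set $\{\delta\ge\eta_0\}$ into $\frac12B$, and let $T=(n+m)T_0$. If $2^n\delta(x)\ge\eta_0$, then $\rho(s_Tx)=1$. Otherwise $\delta(s_Tx)\ge2^n\delta(x)$. Since $\rho\asymp\delta$, a large $n$ completes the proof.
\end{proof}

\begin{theorem}[Order $1/2$]\label{th:half}
Assume (S). For small $h$, every $\gamma$-regular triangulation of mesh size $h$ has a certified set with $e(S)\le C\sqrt h$.
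\end{theorem}

\begin{proof}
Integrate $\rho$ under the Koopman semigroup, setting $F=\int_0^T\rho\circ s_t\,dt$ on $\cA$ and $F=0$ elsewhere. The function $\rho$ is Lipschitz. The maps $s_t$, $0\le t\le T$, are uniformly bi-Lipschitz on $\overline\cA$ and preserve $\partial\cA$. So $F$ is Lipschitz on $\R^d$ and $F\asymp\delta$. At almost every $x\in\cA$ with $|x|\ge2r/3$, Lemma~\ref{lem:repel} gives
\[
\dot F=\rho\circ s_T-\rho\ge\min(\rho,1-\rho)\ge c\delta .
\]

Let $k\ge0$ be a $C^2$ kernel with integral one and support in the unit ball, for instance a normalized Wendland function. Put $\sigma=\sqrt h$ and $U=\sigma^{-d}k(\cdot/\sigma)*F$. Then $|U-F|\le C\sigma$, $|\nabla U|\le C$ and $|\nabla^2U|\le C/\sigma$. As $f$ varies by $O(\sigma)$ on the support of the kernel,
\[
\dot U(x)\ge c\delta(x)-C\sigma\qquad\text{if }\delta(x)\ge2\sigma\text{ and }|x|\ge3r/4 .
\]
The right side of \eqref{eq:criterion} is at most $C\sigma$.

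Let $V$ interpolate $M\sigma-U$, and let $S=\{V<0\}$. A simplex meeting $S$ has a vertex with $U>M\sigma$, so $\delta\ge(cM-C)\sigma$ on that simplex. For a large fixed $M$ it satisfies \eqref{eq:criterion}, unless it lies in $B$. Thus $S$ is certified. Finally, if $\delta(x)\ge C'M\sigma$ with $C'$ large, all vertices of a simplex containing $x$ have $U>M\sigma$, and so $x\in S$.
\end{proof}

\section{Construction of certificates in the plane}\label{sec:plane}

Let $d=2$ and assume (S). Let $\ell(x)$ be the minimum of $1$ and the distances from $x$ to the sources in $\partial\cA$. Then $|f|\le C\ell$ on $\cA$. We first construct a smooth version $D$ of $\delta$, and a function $w$ that measures the local width of the basin.

\begin{lemma}[Distance and width]\label{lem:width}
There are smooth functions $w,D:\cA\to(0,\infty)$ and $c_0>0$ such that:
\begin{itemize}
\item[(i)] $D\asymp\delta$, $D\le Cw$ and $w\le C\ell$;
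\item[(ii)] $|\nabla^j\log w|\le C\ell^{-j}$ for $j=1,2$, $|\nabla D|\le C$, $|\nabla^2D|\le C/w$, $\dot w\ge0$ and $\dot D\ge-CD$;
\item[(iii)] where $D\le c_0w$, we have $\dot D\ge cD$ and $|\nabla^2D|\le C/\ell$;
\item[(iv)] $\dot w\ge cw$ where $w\le c$, and also where $D\ge c_0w/2$ and $|x|\ge r/2$.
\end{itemize}
\end{lemma}

\begin{proof}
\textbf{Part 1 (Walls and ends).}
The flow is Morse--Smale. Each orbit tends, in each time direction, to one of finitely many hyperbolic equilibria and cycles, and there are no saddle connections. Basins are open, so $\partial\cA$ consists of repellers (sources and repelling cycles) and points on stable manifolds of saddles. A saddle in $\partial\cA$ has an unstable separatrix in $\overline\cA$, hence in $\cA$, and so its whole stable manifold lies in $\partial\cA$. We call these stable manifolds \emph{walls}.

Suppose that $\cA$ contains a punctured neighborhood of a source, or a one-sided neighborhood of a repelling cycle. The orbits coming from there form an open and closed subset of the circle of orbits of $\cA\setminus\{0\}$. Then $\partial\cA$ is that repeller, which must be a cycle because $\cA$ is bounded. In this case we take the cycle as the only wall, and there are no ends.

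Otherwise choose coordinates $(s,\theta)$ near each repeller in $\partial\cA$.
\begin{itemize}
\item At a source, $(e^s,\theta)$ are polar coordinates for a quadratic norm that increases along orbits, scaled so that $\{s\le0\}$ is a small neighborhood. Put $\ell_0(s)=e^s$.
\item At a cycle, $s\in\R$ is the lifted coordinate along the cycle and $\theta$ is a small normal coordinate. Put $\ell_0(s)=1$.
\end{itemize}
In both cases $\dot s\asymp1$ and $\ell\asymp\ell_0(s)$. Orbits solve $d\theta/ds=G(s,\theta)$, where $G$ and all its derivatives are bounded. After magnification by $1/\ell$, the coordinate map and its local inverse have bounded derivatives.

There are finitely many separatrices. So the points of $\cA$ near the repellers lie in finitely many disjoint \emph{ends}
\[
\{s<0,\ \theta_-(s)<\theta<\theta_+(s)\}\subset\cA ,
\]
where the graphs of $\theta_\pm$ lie on walls. An end is a sector at a source, or a strip spiraling to a cycle. Let $\cA'$ be $\cA$ with the parts $\{s<-2\}$ of the ends removed. Near each point of $\overline{\cA'}\cap\partial\cA$, the set $\partial\cA$ is a single smooth arc of a wall.

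\smallskip\noindent\textbf{Part 2 (Normal expansion).}
Let $n$ be a unit normal to the orbits and put $\lambda=n\cdot Df\,n$. The map $Ds_t(x)$ multiplies normal components by $\exp\int_0^t\lambda(s_\tau x)\,d\tau$. For orbit segments close to a repeller,
\begin{equation}\label{eq:normal}
\int_0^t\lambda(s_\tau x)\,d\tau\ge ct-C .
\end{equation}
Near a source this holds because $(Ds_t)^{-1}$ contracts all vectors exponentially. Near a cycle it holds because the integral over one turn is close to the logarithm of the multiplier.

Along a wall, $\lambda$ extends smoothly through the saddle, where it equals the positive eigenvalue. Each separatrix spends a bounded time away from both its repeller and its saddle. So \eqref{eq:normal} also holds for all $x$ on the walls and all $t\ge0$.

\smallskip\noindent\textbf{Part 3 (The function $w$).}
In an end, put $w_0(s)=\ell_0(s)(\theta_+(s)-\theta_-(s))$. Then $w_0\le C\ell_0$, and $(\log w_0)'$ is bounded because $G$ is Lipschitz. The curves $s=\mathrm{const}$ are uniformly transversal to the flow. Applying \eqref{eq:normal} to the orbits between the walls gives
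\[
w_0(s')\ge ce^{c(s'-s)}w_0(s)\qquad(s\le s'\le0).
\]
For large $T$, the mean $m(s)=T^{-1}\int_{s-T}^s\log w_0$ therefore satisfies $m=\log w_0+O(1)$, $c\le m'\le C$ and $|m''|\le C$.

Take a smooth $\chi\ge0$ equal to $1$ for $s\le-2$ and to $0$ for $s\ge-1$. Define $\tilde m=-\int_s^0\chi m'$ in each end and $\tilde m=0$ elsewhere in $\cA$. By Meyer's theorem \cite{Meyer}, a Morse--Smale flow has a smooth function $H$ with $\dot H>0$ off the equilibria and cycles. Set $w=\exp(H+\tilde m)$.

Then $w\asymp w_0$ in the ends and $w\asymp1$ on $\cA'$. It follows that $\delta\le Cw$ and $w\le C\ell$, and the claims on $w$ in (ii) hold. Moreover $\dot w\ge cw$ on $\cA\setminus\cA'$ and on any fixed compact subset of $\cA\setminus\{0\}$.

\smallskip\noindent\textbf{Part 4 (The function $D$).}
After magnification by $1/\ell$, the two walls of an end are graphs with bounded derivatives, and their local distance in the chart is comparable to $w/\ell$. We use this in the ends, and compactness on $\cA'$. For small $c_1$, every point of the collar $\{x\in\cA:\delta\le c_1w\}$ has a unique nearest boundary point $\pi(x)$, which lies on a wall. By the implicit function theorem, $\delta$ and $\pi$ are smooth on the collar, with $|\nabla\pi|\le C$ and $|\nabla^2\delta|+|\nabla^2\pi|\le C/\ell$. Since $x-\pi=\delta n$ and $f(\pi)$ is tangent to the wall,
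\[
\dot\delta=n\cdot(f(x)-f(\pi))=\lambda(\pi)\delta+O(\delta^2).
\]

On the walls define $b(z)=\int_0^T(1-t/T)\lambda(s_tz)\,dt$. For large $T$, \eqref{eq:normal} gives
\[
\dot b+\lambda=\frac1T\int_0^T\lambda\circ s_t\,dt\ge c .
\]
The $j$th arclength derivative of $\lambda$ is $O(\ell^{-j})$. For $t\le T$, the map $s_t$ has bounded derivatives and changes $\ell$ by a bounded factor. Hence $|\nabla^j(b\circ\pi)|\le C\ell^{-j}$ for $j=0,1,2$. In particular, the orbital derivative of $b\circ\pi$ is $\dot b(\pi)+O(\delta/\ell)$. After decreasing $c_1$, the function $D_0=e^{b\circ\pi}\delta$ satisfies, on the collar,
\[
D_0\asymp\delta,\qquad \dot D_0\asymp D_0,\qquad|\nabla D_0|\le C,\qquad|\nabla^2D_0|\le C/\ell .
\]

Choose $c_0$ so that $D_0\ge4c_0w$ where $c_1w/2\le\delta\le c_1w$. Take a smooth nondecreasing $Z$ with $Z(u)=u$ for $u\le2c_0$ and $Z(u)=3c_0$ for $u\ge4c_0$. Put $D=wZ(D_0/w)$ on the collar and $D=3c_0w$ elsewhere. The chain rule gives (i) and (ii). Property (iii) holds because $D=D_0$ near the set in question. For (iv), note that $w\ge c$ on $\cA'$, and that points of $\cA'$ with $D\ge c_0w/2$ satisfy $\delta\ge c$. So Part 3 applies.
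\end{proof}

\begin{theorem}[Order $2/3$]\label{th:plane}
Assume (S) and $d=2$. For small $h$, every $\gamma$-regular triangulation of mesh size $h$ has a certified set with $e(S)\le Ch^{2/3}$.
\end{theorem}

\begin{proof}
We choose first $\Lambda\ge1$ large, then $M$ large, and then $h$ small. Until the last paragraph, $c$ and $C$ are independent of $\Lambda$ and $M$. Put
\[
\eps=Mh^{2/3},\qquad \mu=M^{-3},\qquad J=1+\frac h{w^2},\qquad K(w)=\Lambda\Bigl(\log w-\frac h{w^2}\Bigr),
\]
and define
\[
U=e^{K(w)}(D-\eps).
\]
Let $w_*=8\eps/c_0$. We verify \eqref{eq:criterion} on each triangle that meets $\{D\ge\eps,\ w\ge w_*\}$ and is not contained in $B$.

Since $h/\eps\to0$, such a triangle lies in $\cA$, and $D$, $w$, $\ell$, $J$ vary on it by factors $1+o(1)$. Since $h^2/\eps^2=\mu\eps$, we have
\[
hJ\le C\mu\eps,\qquad hJ/\ell\le C\mu .
\]
Lemma~\ref{lem:width} gives $|\nabla^jK|\le C\Lambda J\ell^{-j}$ for $j=1,2$, and $0\le\Lambda J\dot w/w\le\dot K\le C\Lambda J$. In particular, $K$ varies on the triangle by at most $C\Lambda\mu\le1$. Differentiation gives
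\[
e^{-K}\dot U=\dot K(D-\eps)+\dot D,\qquad
e^{-K}|\nabla^2U|\le|\nabla^2D|+\frac{C\Lambda J}\ell+\frac{C\Lambda^2J^2}{\ell^2}|D-\eps| ,
\]
and $e^{-K}|\nabla U|\le C+C\Lambda J|D-\eps|/\ell$.

Fix a vertex, and let $D_\eps=\max(D-\eps,0)$ at that vertex. On the triangle, $-Ch\le D-\eps\le D_\eps+Ch$. So the left side of \eqref{eq:criterion} minus its right side is at least $e^K$ times
\begin{equation}\label{eq:balance}
\dot KD_\eps+\dot D-Ch\ell\max|\nabla^2D|-C\Lambda^2\mu\,(JD_\eps+\eps).
\end{equation}

Suppose first that $D>c_0w/2$ at the vertex. Then $D_\eps\ge D/2\ge\max(\eps,cw)$, and (iv) gives $\dot K\ge c\Lambda J$. By (ii), $\dot D\ge-CD_\eps$ and $h\ell|\nabla^2D|\le Ch/w\le CJD_\eps$. Thus \eqref{eq:balance} is at least $JD_\eps(c\Lambda-C-C\Lambda^2\mu)$, which is positive.

Suppose now that $D\le c_0w/2$. Then (iii) holds on the whole triangle, so the two middle terms of \eqref{eq:balance} add up to at least $c(D_\eps+\eps)$. If $J\le2$, this exceeds the last term. If $J>2$, then $w<\sqrt h$, and (iv) gives $\dot K\ge c\Lambda J$. The first term then absorbs $C\Lambda^2\mu JD_\eps$. Again \eqref{eq:balance} is positive.

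It remains to choose the level. Let $D\le C_1w$ and put $u_0=C_1w_*e^{K(w_*)}$. As $K$ increases with $w$,
\[
D>C_1w_*+\eps\quad\Longrightarrow\quad U>u_0\quad\Longrightarrow\quad D>\eps\text{ and }w>w_* .
\]
Let $V=u_0-U$ at the vertices in $\cA$ and $V=u_0$ at all others. The second implication shows that $S=\{V<0\}$ is certified. The first, together with $D\asymp\delta$, shows that $e(S)\le C\eps$.
\end{proof}

\section{Lower bounds on the standard triangulation}\label{sec:lower}

\subsection{Saddle-foci in dimension at least three}

\begin{theorem}[The bound $1/2$]\label{th:focus}
Let $d\ge3$. Let $q$ be a hyperbolic equilibrium with exactly two unstable eigenvalues $\alpha\pm i\omega$, $\omega>0$. Suppose that its unstable manifold meets both $\cA$ and $\R^d\setminus\overline\cA$. Suppose also that, at some point $x_*$ of its stable manifold, $f(x_*)$ is transversal to all the hyperplanes \eqref{eq:planes}. Then, for small $h$, every admissible set on $\cT_h$ has $e(S)\ge c\sqrt h$.
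\end{theorem}

\begin{proof}
\textbf{Part 1 (The basin is a spiral near $x_*$).}
Take smooth coordinates $(\zeta,u)\in\mathbb C\times\R^{d-2}$ at $q$ in which the local stable and unstable manifolds are $\{\zeta=0\}$ and $\{u=0\}$, and
\[
\dot\zeta=(\alpha+i\omega)\zeta+O\bigl(|\zeta|(|\zeta|+|u|)\bigr).
\]
In a small box $Q=\{|\zeta|,|u|\le r_0\}$, with an adapted norm for $u$, the quantity $|\zeta|$ grows exponentially and $|u|$ decays exponentially. An orbit starting in $Q$ with $\zeta_0\ne0$ reaches $|\zeta|=r_0$ at a time $T$, and $\int_0^T(|\zeta|+|u|)\,dt\le C$. Integrating $\dot\zeta/\zeta$ shows that $e^{\alpha T}\asymp1/|\zeta_0|$ and that the exit angle is
\begin{equation}\label{eq:angle}
\Theta=\arg\zeta_0-\beta\log|\zeta_0|+R,\qquad\beta=\omega/\alpha .
\end{equation}
Here $R$ is a bounded continuous function of the initial point. Also $u(T)\to0$ as $\zeta_0\to0$. By hypothesis there are angles with $(r_0e^{i\Theta_0},0)\notin\overline\cA$ and $(r_0e^{i\Theta_1},0)\in\cA$.

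Let $N$ be a small ball around $x_*$, disjoint from $B$. Project $N$ along orbits to a transversal through $x_*$, flow for a fixed time into the interior of $Q$, and take the coordinate $\zeta$. This defines a smooth map $y:N\to\mathbb C$, constant along orbits, with $y(x_*)=0$ and with $Dy(x_*)$ of rank two. Fix a two-dimensional subspace $\Pi\subset\R^d$ on which $Dy$ is uniformly injective throughout $N$.

On $\cA\cap N$ we have $y\ne0$, and the exit angle avoids $\Theta_0$. By \eqref{eq:angle}, there is $C_0$ such that
\begin{equation}\label{eq:spiral}
\text{a continuous branch of }\arg y-\beta\log|y|\text{ varies by at most }C_0\text{ on any path in }\cA\cap N.
\end{equation}

For small $\eps$, the exit angle winds once around the loop $\{|y|=\eps\}$ in $x_*+\Pi$. So it equals $\Theta_1$ at some point $x_\eps$ of this loop. We claim that $\delta(x_\eps)\ge c\eps$. Consider an orbit starting within $c'\eps$ of $x_\eps$. During the passage through $Q$, its difference $v$ from the orbit of $x_\eps$ satisfies
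\[
\dot v=Df(q)v+O\bigl((|\zeta|+|u|+|v|)|v|\bigr),
\]
and $\|e^{tDf(q)}\|\le Ce^{\alpha t}$. Gronwall's inequality gives $|v(t)|\le Cc'\eps e^{\alpha t}$ as long as $\int_0^t|v|\le1$, hence up to time $T$ if $c'$ is small. Thus the orbit comes within $Cc'+o(1)$ of $(r_0e^{i\Theta_1},0)$ and lies in $\cA$. This proves the claim.

\smallskip\noindent\textbf{Part 2 (A move within $S$).}
Along orbits in $N$, each linear form in \eqref{eq:planes} is monotone, with speed between $c$ and $C$. During a time interval of length $h$, it is within $c'h$ of $h\mathbb Z$ for a total time of at most $Cc'h$. So the orbit of a point of $S$ near $x_*$ reaches, within time $h$, a point $x'\in S$ whose ball of radius $c_1h$ lies in one simplex.

Choose a unit vector $v\in\Pi$ orthogonal to the gradient of $V$ on that simplex. Then $V$ is constant on the segment with endpoints $x'\pm c_1hv$, so this segment lies in $S$. A \emph{move} consists of flowing to $x'$ and then going to either endpoint. A move has length $O(h)$. Starting near $x_*$, we can therefore make $\lfloor c/h\rfloor$ moves without leaving $N$.

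\smallskip\noindent\textbf{Part 3 (Choosing the endpoints).}
Let $\eps=\kappa\sqrt h$ and suppose that $x_\eps\in S$. Constants below do not depend on $\kappa$. Along a path of moves from $x_\eps$, use a continuous branch of $\arg y$ and put
\[
\sigma=\log(|y|/\eps),\qquad g(\sigma)=\beta\sigma-\tfrac\beta4\sqrt{1+\sigma^2},\qquad\psi=g(\sigma)-\arg y .
\]
Let $\psi_0$ be the initial value. The path lies in $S\subset\cA$, so \eqref{eq:spiral} gives
\begin{equation}\label{eq:cap}
\psi-\psi_0\le C_0-\tfrac\beta4\bigl(\sqrt{1+\sigma^2}-1\bigr).
\end{equation}
In particular, $|\sigma|\le C$ as long as $\psi\ge\psi_0$.

Flowing does not change $y$. The second half of a move multiplies $y$ by $1\pm\eta z+O(\eps\eta^2)$, where $\eta=h/\eps$ and $z=a+ib$ satisfies $|z|\asymp1$. Let $\Psi(t)$ be the value of $\psi$ at $y(1+tz)$. Expanding $\log(1+tz)$ gives
\[
\Psi'(0)=g'a-b,\qquad\Psi''(0)=g''a^2-g'(a^2-b^2)+2ab .
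\]
If $\Psi'(0)=0$, then $a\ne0$ and $\Psi''(0)=a^2(g''+g'+g'^3)$. This is positive, because $g'\ge3\beta/4$ and $g''\ge-\beta/4$. By compactness, $\max(|\Psi'(0)|,\Psi''(0))\ge c$ in all cases. For small $h$, the better endpoint therefore increases $\psi$ by at least
\[
\eta|\Psi'(0)|+\tfrac12\eta^2\Psi''(0)-C\eta^3-C\eps\eta^2\ge c\eta^2 .
\]
Choosing it at every move gives $\psi-\psi_0\ge c\eta^2/h=c/\kappa^2$ at the end. For a small fixed $\kappa$ this contradicts \eqref{eq:cap}. Hence $x_\eps\notin S$, and $e(S)\ge c\kappa\sqrt h$.
\end{proof}

\subsection{Thin channels in the plane}

Use Cartesian coordinates $(t,y)$ whose $t$-axis is parallel to $(1,-1)$, and put $a=h/\sqrt2$. The vertices of $\cT_h$ are $(t_0+an,\,y_0+aj)$ with $n+j$ even. We call $n$ the column and $j$ the row, and we allow real $j$ for points between vertices. Each triangle has a vertex $(n,j)$ and two further vertices, either $(n+1,j\pm1)$ or $(n-1,j\pm1)$.

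\begin{theorem}[The bound $2/3$]\label{th:channel}
Let $d=2$, and suppose that $f=(1,y)$ for $|t|,|y|\le\tau$. Suppose that the segment $y=0$ belongs to a hyperbolic repelling cycle $\Gamma$. Suppose also that an orbit in $\cA$ and an orbit outside $\cA$ both tend to $\Gamma$ in backward time from the side $y>0$. Then, for small $h$, every admissible set on $\cT_h$ has $e(S)\ge ch^{2/3}$.
\end{theorem}

\begin{proof}
Let $\eps=\kappa h^{2/3}$. Constants below do not depend on $\kappa$. On the section $t=0$, the iterates of the inverse return map of $\Gamma$ contract geometrically, with bounded distortion. Apply them to an interval in $\cA$ and to a point outside $\cA$. This gives two orbit segments that cross the strip $\{0\le t\le\tau,\ 0<y<\eps\}$. The upper one is outside $\cA$. The lower one starts at a point $x_\eps$ with $\delta(x_\eps)\ge c\eps$. We suppose that $x_\eps\in S$ and derive a contradiction for small $\kappa$.

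Put $U=-V$. The strip avoids $B$, so orbits in $S$ stay in $S$ while they cross it, and $U$ does not decrease along them. In column $n$, let $I_n$ be the component of $S$ that contains the lower orbit. It is an open interval inside the strip, and the flow maps $I_n$ into $I_{n+1}$. It contains a vertex, since $U$ attains its maximum over $I_n$ at a vertex.

If a triangle has a vertex in one of these intervals, at height $y$, then $\partial_tU+y\,\partial_yU\ge0$ on that triangle. With $p_\pm=(1\pm y)/2$, this reads, for the two types of triangle,
\begin{align}
U(n,j)&\le p_+U(n+1,j+1)+p_-U(n+1,j-1),\label{eq:F}\\
U(n,j)&\ge p_-U(n-1,j+1)+p_+U(n-1,j-1).\label{eq:B}
\end{align}
Note that $p_+\ge p_->0$.

\smallskip\noindent\textbf{Part 1 (The function stays bounded near the upper wall).}
Let $b_n$ be the upper endpoint of $I_n$, measured in rows. The flow gives $b_{n+1}\ge b_n+c\eps$. There are at least $\tau/(2a)$ columns, and the $b_n$ meet at most $2\eps/a$ intervals $(m,m+1]$ with $m\in\mathbb Z$. So one such interval contains $b_n$ for at least $\tau/(4\eps)$ consecutive columns.

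Let $N=\lfloor c_1/\eps\rfloor$ with $c_1$ small. Renumber the columns so that $b_0,\dots,b_{3N}\in(m,m+1]$ and $(0,m-1)$ is a vertex. We may assume that orbits in the strip rise by at most half a row over these columns. For $n\le2N$ we have $b_n\le m+1-c_2$ with $c_2>0$. The highest vertex of $I_n$ is in row $m-1$ for even $n$, and in row $m$ for odd $n$.

For odd $n$ we have $U(n,m)>0>U(n,m+2)$. Applying \eqref{eq:F} and \eqref{eq:B} to the two triangles on this edge gives $U(n-1,m+1)\le U(n+1,m+1)$. Thus $-U(n,m+1)$ is nonincreasing over even $n$. For even $n\le2N$,
\[
\frac{U(n,m-1)}{-U(n,m+1)}=\frac{b_n-m+1}{m+1-b_n}\in[1,\,2/c_2].
\]
Normalizing $U(0,m-1)=1$, we conclude that
\begin{equation}\label{eq:wall}
U(n,m-1)\le2/c_2\qquad(n\text{ even},\ 0\le n\le2N).
\end{equation}

\smallskip\noindent\textbf{Part 2 (It then stays bounded across the channel).}
Let $L=\lceil\eps/a\rceil+2$. Then $N/L^2\ge c\kappa^{-3}$, so we may assume $N\ge2L^2$. We claim that
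\begin{equation}\label{eq:across}
U(n,j)\le C(m+1-j)\quad\text{for all vertices }(n,j)\in I_n,\ 0\le n\le N.
\end{equation}
For $j=m-1$ this is \eqref{eq:wall}. For $j=m$ it follows from \eqref{eq:F} and \eqref{eq:wall}.

Let $j\le m-2$ and $u=U(n,j)$. The orbit of $(n,j)$ stays between rows $j$ and $j+\frac12$, and $U\ge u$ on it. Hence, in each later column $n'\le2N$, the vertices in rows $j+1,\dots,m$ belong to $I_{n'}$.

At such a vertex in row $j+1$, the right side of \eqref{eq:B} is the value of $U$ at row $j+1-y$ of the preceding column. That point lies on an edge, between the orbit and row $j+2$, where $U>0$. The interpolation weight of the orbit point is at least $\frac12$. So $U\ge u/2$ at all these vertices in row $j+1$.

Run a random walk backward through the columns from $(2N,m-1)$, with the probabilities in \eqref{eq:B}. Stop it in row $j+1$, in row $m$, or after $N-1$ steps. By \eqref{eq:B}, $U(2N,m-1)$ is at least $u/2$ times the probability of stopping in row $j+1$.

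Put $R=m-j-1\le L$. A symmetric walk reaches row $j+1$ before row $m$ with probability $1/R$, and its expected exit time is $R-1$. It therefore succeeds within $N-1$ steps with probability at least $1/R-R/N\ge1/(2R)$. Our walk is biased toward row $j+1$, so by monotone coupling it does at least as well. Thus $u\le4R\,U(2N,m-1)$, which proves \eqref{eq:across}.

\smallskip\noindent\textbf{Part 3 (But it must grow exponentially).}
Put $\xi=m+1-j$ and $g(j)=\xi(2L-\xi)$. At vertices of $I_n$ we have $1\le\xi\le L-1$. There $g(j-1)\ge g(j+1)\ge0$ and $\xi L\le g(j)\le L^2$, so
\[
p_+g(j+1)+p_-g(j-1)\le g(j)-1\le(1-L^{-2})g(j).
\]
The orbit of a vertex $(n,j)\in I_n$ meets $I_{n+1}$ on the edge with endpoints $(n+1,j\pm1)$. So each of these endpoints either belongs to $I_{n+1}$ or has $U\le0$.

Let $Q_n$ be the maximum of $U(n,j)/g(j)$ over the vertices of $I_n$. Then \eqref{eq:F} gives $Q_n\le(1-L^{-2})Q_{n+1}$. We have $Q_0\ge1/(4L)$ by the normalization, and $Q_N\le C/L$ by \eqref{eq:across}. Hence $\exp(N/L^2)\le C$, which is false for small $\kappa$. So $x_\eps\notin S$ and $e(S)\ge c\eps$.
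\end{proof}

\section{Examples}\label{sec:examples}

In each example the field points outward on the boundary of a topological ball containing $\overline\cA$. To check (S), we extend it from that ball to the sphere so that all outside orbits tend to a hyperbolic sink at infinity.

\subsection{Example 1}

For $d\ge3$ and small $\vartheta\ge0$, consider
\[
f(x)=\bigl(-x_i(1-x_i^2)\bigr)_{i=1}^d+\vartheta\bigl(x_1(1-x_2^2),\,-x_2(1-x_1^2),\,0,\dots,0\bigr).
\]
For $\vartheta=0$ this is a product of one-dimensional flows. It is Morse--Smale, has basin $(-1,1)^d$, and points outward on a sphere of radius greater than $\sqrt d$. The unstable manifold of $q=(1,1,0,\dots,0)$ meets both the basin and the exterior of that sphere.

For small $\vartheta>0$, assumption (S) and these two intersections persist. The unstable eigenvalues at $q$ become $2\pm2i\vartheta$. Rotate the system so that, at one point of the stable manifold of $q$, the field is transversal to the hyperplanes \eqref{eq:planes}. Then Theorem~\ref{th:focus} applies. Its hypotheses and (S) persist under $C^1$-small perturbations. This proves Part 2 of Theorem~\ref{th:main} for $d\ge3$.

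\subsection{Example 2}

Let $H=\frac12x_2^2+\frac14x_1^4-\frac12x_1^2$ be the Duffing energy, and let
\[
f_0=(\partial_2H,\,-\partial_1H)+(H-1)\nabla H,\qquad\text{so that}\qquad\dot H=(H-1)|\nabla H|^2 .
\]
The curve $\Gamma=\{H=1\}$ is a hyperbolic repelling cycle, and it is the only cycle. It surrounds two hyperbolic sinks and one saddle, which has no homoclinic orbit. Thus the flow is Morse--Smale. The stable separatrices tend to $\Gamma$ in backward time, and so do orbits from each of the two basins.

By the flow box theorem, a local diffeomorphism takes $f_0$ near a point of $\Gamma$ to the field $(1,y)$ near $(t,y)=(0,0)$, with the interior of $\Gamma$ on the side $y>0$. Cutting off its nonlinear part extends its germ to a diffeomorphism of $\R^2$. Transport $f_0$ by this map, and translate one sink to the origin. The resulting field satisfies (S) and the hypotheses of Theorem~\ref{th:channel}. This completes the proof of Theorem~\ref{th:main}.

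\subsection{Example 3}

We now test the construction of \cite{source} with exact eigenfunctions. Use Cartesian coordinates $(x,y)$ centered at the origin, with the $x$-axis parallel to $(1,-1)$. For $b>4$, consider
\begin{equation}\label{eq:ex3}
\dot x=-x(1-x^2),\qquad\dot y=y(1-y^2)\bigl(-\tfrac32+bx^2(1-2y^2)\bigr).
\end{equation}
The basin is $(-1,1)^2$. All equilibria are hyperbolic and there are no cycles. The stable separatrices lie on the boundary of the square and the unstable ones leave it, so (S) holds.

The eigenvalues $-1$ and $-\frac32$ at the origin are real, simple and nonresonant. The principal eigenfunctions are
\[
\varphi_1=\frac x{\sqrt{1-x^2}},\qquad\varphi_2=\lim_{t\to\infty}e^{3t/2}y(t).
\]

\begin{theorem}[Interpolated eigenfunctions]\label{th:koopman}
For \eqref{eq:ex3}, fix a positive definite matrix $P$. Let $V_h$ be a CPA function on $\cT_h$ that equals $\sum_{i,j}P_{ij}\varphi_i\varphi_j$ at the vertices in $\cA$. For small $h$, every admissible set defined by a function $V_h-\mathrm{const}$ has $e(S)\ge ch^{1/(b-2)}$.
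\end{theorem}

\begin{proof}
While $0<|y|\le\frac12$, we have
\[
bx^2-3by^2\le\frac d{dt}\log|y|+\frac32\le bx^2+\frac12 ,
\]
and $\int_0^\infty x(t)^2\,dt=-\frac12\log(1-x^2)$. Suppose that initially $Y=|y|(1-x^2)^{-b/2}<\frac12$. The upper bound gives $|y(t)|\le Ye^{-t}$ for all $t\ge0$. The lower bound then gives $|\varphi_2|\ge e^{-3b/8}Y$.

The vertices are $a(n,j)$ with $n+j$ even and $a=h/\sqrt2$. Let $\eps=\kappa h^{1/(b-2)}$, and choose an odd $n$ with $1-an=\eps+O(h)$. The point $(an,0)$ is the midpoint of the edge with endpoints $(an,\pm a)$. At these endpoints $Y\asymp h\eps^{-b/2}$, which tends to zero because $b>4$. Since $\varphi_2$ is odd in $y$,
\begin{align*}
V_h(an,0)-V_h(an+a,0)&=P_{22}\,\varphi_2(an,a)^2-P_{11}\bigl(\varphi_1(an+a)^2-\varphi_1(an)^2\bigr)\\
&\ge ch^2\eps^{-b}-Ch\eps^{-2}=h\eps^{-2}\bigl(c\kappa^{2-b}-C\bigr).
\end{align*}
This is positive for small $\kappa$. The orbit of $(an+a,0)$ passes through $(an,0)$ before it reaches $B$, so $(an+a,0)\notin S$. This point is at distance at least $\eps/2$ from $\partial\cA$.
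\end{proof}

The order of the eigenfunction certificate is thus arbitrarily small when $b$ is large. For the same system on the same mesh, Theorem~\ref{th:plane} gives a certificate with error $O(h^{2/3})$.

\section{Conclusion}\label{sec:conclusion}

For smooth structurally stable systems with bounded basins, the best order that CPA certification can guarantee on shape-regular meshes is $2/3$ in the plane and $1/2$ in higher dimensions. The certificates that achieve these orders depend on the mesh size. Exact Koopman eigenfunctions do not, and they can certify much less.

Three limitations remain. The upper bounds prove that certificates exist, but their construction uses the geometry of the basin. The lower bounds concern the standard triangulation, and leave open what meshes aligned with the flow can achieve. Finally, the planar lower bound uses a cycle with a straight piece, and we do not determine the order for a generic planar system on the standard triangulation.

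\end{document}
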